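# Least squares inversion of the sine transform is optimal in the Prohorov metric only in the plane

Claude

*Autonomous unpublished manuscript*

*Abstract.* An even measure of bounded mass on $S^{d-1}$ is to be recovered from $k$ values of its sine transform with independent standard Gaussian errors. The measurement directions are assumed to be well distributed, as almost every uniform random sequence is. We show that the minimax rate in the Prohorov metric is $k^{-1/(3d+1)}$, and that Hoffmann's least square estimator attains it if and only if $d=2$. In the worst case this estimator loses at least a factor $(\log k)^{1/5}$ for $d=3$, and a power of $k$ for $d\ge4$. A reweighted estimator attains the minimax rate in every dimension.

*Keywords:* direction distribution, least square estimator, minimax rate, Prohorov metric, sine transform, spherical measure

*MSC 2020:* 62G05, 62C20, 62M30, 52A22, 60D05

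## 1. Introduction

Intersection counts of a stationary cylinder process with test segments give access to the sine transform of its direction distribution. Hoffmann [7] proposed to recover the distribution by least squares over a set of positive measures. He gave the rate $k^{-1/(2(d+1))}$ for the fitted values of the transform, and consistency, without a rate, for the measure in the Prohorov metric. For the cosine transform, Gardner, Kiderlen and Milanfar [6] obtained Prohorov rates by combining entropy bounds with stability results of Hug and Schneider [8]. We know of no corresponding lower bound for either transform.

We determine the best possible Prohorov rate for the sine transform, under Gaussian errors and well distributed directions. Our main result is that for $d\ge3$ the least square estimator misses this rate. The examples, which depend on the number of measurements, consist of parallel layers over a weak uniform background.

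Least squares and related methods are known to be suboptimal for certain classes with a divergent entropy integral; see Birgé and Massart [1] and, for support functions in dimension at least six, Kur, Rakhlin and Guntuboyina [10]. Those results concern the fitted function. Here the entropy integral converges in every dimension, and the loss appears in the underlying measure. It is caused by bias, in line with the results of Kur, Putterman and Rakhlin [9]. Like them, we use the Lipschitz dependence of the fit on the noise. Our treatment of $d=3$ adapts the comparison of a logarithmically correlated field with a tree, familiar from work on entropic repulsion [3]. The argument for $d=2$ is in the spirit of Marshall's lemma for convex densities [4].

The results are stated in Section 2 and interpreted for cylinder processes in Section 3. The Appendix contains the proofs.

## 2. Least square estimator

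### 2.1. Preliminaries and notation

Let $d\ge2$, $n=d-1$ and $s=(d+1)/2=d-n/2$. Let $\mathcal M$ be either the set $\mathcal P_e$ of even probability measures on $S^{d-1}$, or the set of even measures of mass at most $\alpha$, where $\alpha\ge1$ is fixed. Positive constants $c,C$ depend only on $d$ and $\alpha$. Throughout, $k$ is sufficiently large.

Write $F^r$ for the closed $r$-neighbourhood of $F$. The Prohorov distance $d_P(\mu,\nu)$ is the infimum of all $r>0$ such that $\mu(F)\le\nu(F^r)+r$ and $\nu(F)\le\mu(F^r)+r$ for all closed $F$.

Let $\sigma$ be the uniform probability measure. The scalar product and norm of $L^2(\sigma)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We write $\Delta_S$ for the spherical Laplacian and $H^m$ for the Sobolev spaces. The sine transform is
$$\mathbf S\mu(u)=\int K(u,v)\,\mu(dv),\qquad K(u,v)=\sqrt{1-\langle u,v\rangle^2}=\tfrac12|u-v|\,|u+v|,$$
and $\mathbf Sf=\mathbf S(f\sigma)$. The kernel is Lipschitz, and its derivatives of order $j\ge1$ are $O(K^{1-j})$. By the Funk–Hecke formula, $\mathbf S$ multiplies spherical harmonics of degree $2j$ by
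$$-c_d\,\frac{\Gamma(j-\frac12)\Gamma(j+\frac12)}{\Gamma(j+\frac{d-1}2)\Gamma(j+\frac{d+1}2)},\qquad c_d>0 .$$
Thus, by Stirling's formula, on even functions
$$\mathbf S\colon H^m\to H^{m+d}\text{ is an isomorphism},\qquad \mathbf S^{-2}=\kappa(-\Delta_S)^d+R, \tag{2.1}$$
where $\kappa>0$ and $R\colon H^d\to H^{1-d}$ is bounded. Put $W_\varepsilon=(1-\varepsilon^2\Delta_S)^{-d}$.

**Lemma 1.** *For $\mu,\nu\in\mathcal M$ and $0<\varepsilon\le1$,*
$$d_P(\mu,\nu)\le\varepsilon+C\varepsilon^{-d}\|W_\varepsilon\mathbf S(\mu-\nu)\|.$$
*In particular, $d_P(\mu,\nu)\le C\|\mathbf S(\mu-\nu)\|^{1/(d+1)}$.*

For an unknown $\mu_0\in\mathcal M$ we observe
$$y_i=\mathbf S\mu_0(v_i)+X_i,\qquad i=1,\dots,k, \tag{2.2}$$
where the $X_i$ are independent standard normal variables. Let $(f,f')_k=k^{-1}\sum_i f(v_i)f'(v_i)$, with seminorm $\|\cdot\|_k$. We use the same notation for data vectors. The least square estimator $\hat\mu_k$ of [7] is any measurable minimizer of $\|y-\mathbf S\mu\|_k$ over $\mathcal M$. Set
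$$\rho_k=k^{-1/(3d+1)},\qquad h=k^{-1/(3d-1)},\qquad \delta=h^d,\qquad \eta=k^{-1/(4d+6)}.$$

Let $\Pi$ be the space of even spherical polynomials of degree at most $k^{1/(d+1)}$. Deterministic directions $v_1,\dots,v_k$ are called *regular* if
$$\bigl|\|p\|_k^2-\|p\|^2\bigr|\le\eta\|p\|^2\qquad\text{for all }p\in\Pi. \tag{2.3}$$

**Lemma 2.** (a) *For almost every sequence of independent uniform directions, $v_1,\dots,v_k$ are regular for all large $k$.*

(b) *For regular directions and every finite signed measure $\nu$ there is $p\in\Pi$ with*
$$\|\mathbf S\nu-p\|+\|\mathbf S\nu-p\|_k\le Ck^{-1/2}|\nu|(S^{d-1}).$$

### 2.2. Optimal rate of convergence

Let $\hat p$ minimize $\|y-p\|_k$ over $\Pi$, and let $\tilde\mu_k$ minimize $\|W_{\rho_k}(\mathbf S\mu-\hat p)\|$ over $\mathcal M$. This is again a convex quadratic problem, but it gives less weight to high frequencies.

**Theorem 1.** (a) *Every estimator $\mu_k'$ satisfies*
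$$\sup_{\mu_0\in\mathcal P_e}\mathbb E\,d_P(\mu_k',\mu_0)\ge c\rho_k .$$
*This holds for all directions, even if each is chosen in the light of the preceding measurements.*

(b) *For regular directions, $\sup_{\mu_0\in\mathcal M}\mathbb E\,d_P(\tilde\mu_k,\mu_0)\le C\rho_k$.*

### 2.3. Rate of the least square estimator

We compare (2.2) with a rotation invariant model. Let $\xi$ be the centred Gaussian process on even $L^2$ functions with covariance $(f,f')/k$. Take a continuous version of $Z(u)=\xi(K(u,\cdot))$, and the version $\xi(\mathbf S\nu)=\int Z\,d\nu$. Let $\check\mu$ be the unique minimizer over $\mathcal M$ of
$$J(\mu)=\tfrac12\|\mathbf S(\mu-\mu_0)\|^2-\int Z\,d(\mu-\mu_0),$$
and put $e=\mathbf S(\check\mu-\mu_0)$. Call a variable $Y$ *$M$-concentrated* if $\mathbb E\exp(\lambda(Y-\mathbb EY))\le\exp(\lambda^2M^2/2)$ for all real $\lambda$.

**Lemma 3.** *Uniformly in $\mu_0\in\mathcal M$, the following hold.*

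(a) $\mathbb E\|e\|^2+\mathbb E\bigl|\int Z\,d(\check\mu-\mu_0)\bigr|\le C\delta^2$.

(b) *For every even $f\in L^2$, the variable $(e,f)$ is $k^{-1/2}\|f\|$-concentrated.*

(c) *For regular directions, $\xi$ and $X$ can be coupled so that $\mathbb E\,d_P(\hat\mu_k,\check\mu)=o(\rho_k)$.*

Lemmas 1 and 3 immediately give the following bound, which follows the route of [6].

**Corollary 1.** *For regular directions,*
$$\sup_{\mu_0\in\mathcal M}\mathbb E\,d_P(\hat\mu_k,\mu_0)\le Ck^{-d/((d+1)(3d-1))}.$$

In the plane this can be improved to the optimal rate.

**Theorem 2.** *For $d=2$ and regular directions, $\sup_{\mu_0\in\mathcal M}\mathbb E\,d_P(\hat\mu_k,\mu_0)\le Ck^{-1/7}$.*

For $d\ge3$ put
$$\varepsilon_k=\begin{cases}k^{-1/10}(\log k)^{1/5}&\text{if }d=3,\\ k^{-(d+1)/((d+2)(3d-1))}&\text{if }d\ge4.\end{cases}$$

**Theorem 3.** *Let $d\ge3$. There are measures $\mu_0=\mu_0^{(k)}\in\mathcal P_e$ such that, for any regular directions,*
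$$\mathbb P\bigl(d_P(\hat\mu_k,\mu_0)\ge c\,\varepsilon_k\bigr)\to1\qquad\text{as }k\to\infty.$$

Note that $\varepsilon_k/\rho_k\to\infty$. Indeed, $\varepsilon_k/\rho_k=(\log k)^{1/5}$ for $d=3$. For $d\ge4$, writing the rates as $k^{-1/\gamma}$, we have $\gamma=3d+1$ in Theorem 1, $\gamma=3d+2-4/(d+1)$ in Theorem 3, and $\gamma=3d+2-1/d$ in Corollary 1. We do not determine the exact worst-case order of $\hat\mu_k$ for $d\ge3$.

The examples are explicit. Let $\sigma_\theta$ be the uniform probability measure on the pair of parallels $\{u:|u_d|=\sin\theta\}$. For a large constant $A$ and a small constant $b$, put $\varepsilon=b\varepsilon_k$, $q=\lfloor d/2\rfloor$ and
$$\Theta=\{j\varepsilon-2iAh:\ i,j\in\mathbb Z,\ \tfrac12\le j\varepsilon\le1,\ 0\le i<q\},$$
$$\mu_0=\varepsilon\sigma+\frac{1-\varepsilon}{|\Theta|}\sum_{\theta\in\Theta}\sigma_\theta. \tag{2.4}$$

The idea of the proof is as follows. If the estimator reproduced the background $\varepsilon\sigma$, the mean gradient of $J$ would essentially vanish to order $d-1$ at the layers. The noise, which has smoothness $(d+1)/2$, prevents this. The two orders agree when $d=3$, and a logarithm then decides the matter.

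### 2.4. Discretization

In [7] the minimization is also restricted to measures on a finite symmetric grid. Denote the resulting estimator by $\hat\mu_k^{\rm grid}$. Fine grids inherit the behaviour above.

**Corollary 2.** *If the grid is $1/k$-dense, then Theorems 2 and 3 hold for $\hat\mu_k^{\rm grid}$.*

## 3. Processes of convex cylinders

In Section 3.2 of [7], normalized intersection counts of a Poisson cylinder process in $\mathbb R^3$ are modelled as values of the sine transform with independent errors. In the Gaussian version (2.2) of that model, with regular test directions, the optimal Prohorov rate for the direction distribution is $k^{-1/10}$. Choosing the test segments adaptively cannot improve it. The least square estimator satisfies
$$ck^{-1/10}(\log k)^{1/5}\le\sup_{\mu_0\in\mathcal P_e}\mathbb E\,d_P(\hat\mu_k,\mu_0)\le Ck^{-3/32}.$$
The example (2.4) describes fibres whose directions lie on a family of coaxial cones, mixed with a small isotropic fraction. We make no claim about the dependent errors that arise from a single realization of the process.

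## Appendix. Proofs

We use the following standard facts; see [2] and [11] for the first three.

* *Gaussian concentration.* A Gaussian functional that is $M$-Lipschitz under Cameron–Martin shifts is $M$-concentrated.
* *Dudley's bound.* Suppose a centred separable process vanishes at one index and has $\varrho(f,f')$-concentrated increments, for a pseudometric $\varrho$ with $\tau$-entropy $H(\tau)$. Then the supremum of its modulus has $L^2$ norm at most $C\int_0^\infty\sqrt{H(\tau)}\,d\tau$.
* *Sudakov–Fernique.* Increasing the variances of all increments of a centred Gaussian process does not decrease its expected maximum.
* *Bramble–Hilbert.* A bounded functional on $H^d$ of a cube that annihilates polynomials of degree less than $d$ is bounded by a multiple of the seminorm $\|\nabla^dF\|_{L^2}$.

**Proof of Lemma 1.** For closed $F$, mollification gives a function $f$ with
$$1_F\le f\le1_{F^\varepsilon},\qquad|\nabla^jf|\le C\varepsilon^{-j}\quad(j\le3d). \tag{A.1}$$
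Its even part $f_e$ satisfies $\|W_\varepsilon^{-1}\mathbf S^{-1}f_e\|\le C\varepsilon^{-d}$ by (2.1). Hence
$$\Bigl|\int f\,d(\mu-\nu)\Bigr|\le C\varepsilon^{-d}\|W_\varepsilon\mathbf S(\mu-\nu)\|,$$
which proves the first assertion. For the second, use $\|W_\varepsilon\|\le1$ and optimize $\varepsilon$. □

**Proof of Lemma 2.** Let $N=k^{1/(d+1)}$ and $D=\dim\Pi\asymp N^n$. The reproducing kernel of $\Pi$ equals $D$ on the diagonal. By the matrix Chernoff inequality [12], (2.3) therefore fails with probability at most $2D\exp(-\eta^2k/(3D))$. This is summable in $k$, which proves (a).

The reproducing kernel at $u$ has squared norm $D$ and maximum modulus $D$. By Bernstein's inequality it is at least $D/2$ on the cap of angular radius $1/(2N)$ about $u$. Applying (2.3) to it shows that this cap contains at most $CkN^{-n}$ of the directions.

Choose an even Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Convolving $|\sin\theta|$ with $N\psi(N\theta)$ gives $P(\cos\theta)$, where $P$ is an even polynomial of degree at most $N$. The convolution reproduces $\sin\theta$, and $|\sin\theta|-\sin\theta$ is Lipschitz and vanishes on $[0,\pi]$. Consequently
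$$|K(u,v)-P(\langle u,v\rangle)|\le CN^{-1}(1+NK(u,v))^{-d}.$$
Summing over caps, the right side has squared norm at most $CN^{-n-2}=C/k$ in both $\|\cdot\|$ and $\|\cdot\|_k$. Integration against $\nu$ proves (b). □

**Proof of Theorem 1.** Put $\varepsilon=\rho_k$.

(a) We use Assouad's method [13]. In a fixed small cap choose $M\asymp\varepsilon^{-n}$ geodesic arcs of length $(d+1)\varepsilon$, at mutual distances at least $\varepsilon$. On the $j$th arc mark $d+2$ equally spaced points, with weights $2^{-d}\binom{d+1}{i}$, $0\le i\le d+1$. After symmetrization, the even and the odd indices define measures $\tau_j^0,\tau_j^1\in\mathcal P_e$. Fix $\tau\in\mathcal P_e$ supported away from the cap and its antipode. For $0<a\le1/2$ and $\omega\in\{0,1\}^M$, let
$$\mu_\omega=(1-a\varepsilon)\tau+\frac{a\varepsilon}M\sum_j\tau_j^{\omega_j}.$$
Testing on the union of the supports of those $\tau_j^{\omega_j}$ with $\omega_j\ne\omega_j'$ gives
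$$d_P(\mu_\omega,\mu_{\omega'})\ge a\varepsilon\,\#\{j:\omega_j\ne\omega'_j\}/M. \tag{A.2}$$

The function $\mathbf S(\tau_j^0-\tau_j^1)$ is a difference of $K$ of order $d+1$. Its modulus at $v$ is at most $C\varepsilon(1+r_j/\varepsilon)^{-d}$, where $r_j$ is the distance of the arc from $\{v,-v\}$. Thus $\sum_j|\mathbf S(\tau_j^0-\tau_j^1)(v)|^2\le C\varepsilon^2$ for every $v$.

Consider the Kullback–Leibler divergence between the laws of the data under $\omega$ and under $\omega$ with bit $j$ changed. By the chain rule, also for sequentially chosen directions, its average over $j$ is at most
$$Ck\,(a\varepsilon/M)^2\varepsilon^2/M\le Ca^2k\varepsilon^{3d+1}=Ca^2 .$$
For small $a$, Pinsker's inequality shows that any estimator of a uniformly distributed $\omega$ gets at least $M/4$ bits wrong on average. Apply this to the index of the $\mu_\omega$ nearest to $\mu_k'$, and use (A.2) and the triangle inequality.

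(b) Define the operator $\Gamma$ on $\Pi$ by $(\Gamma p,p')=(p,p')_k$, so that $\|\Gamma-I\|\le\eta$. Lemma 2(b) gives $\|\mathbb E\hat p-\mathbf S\mu_0\|\le Ck^{-1/2}$, and $\hat p$ has covariance $\Gamma^{-1}/k$. By minimality of $\tilde\mu_k$,
$$\mathbb E\|W_\varepsilon\mathbf S(\tilde\mu_k-\mu_0)\|^2\le4\mathbb E\|W_\varepsilon(\hat p-\mathbf S\mu_0)\|^2\le\frac Ck(1+\operatorname{tr}W_\varepsilon^2)\le\frac{C}{k\varepsilon^{n}}=C\varepsilon^{2d+2}.$$
Lemma 1 completes the proof. □

**Proof of Lemma 3.** (a) Let $\mathcal F=\{\mathbf S(\mu-\mu_0):\mu\in\mathcal M\}$. In a chart, differences of $K(u,\cdot)$ of order $d+1$ and step $\tau$ have $L^1$ norm at most
$$C\tau^{n+1}+C\tau^{d+1}\int_\tau^\infty r^{-d}r^{n-1}\,dr\le C\tau^d .$$
Thus $\mathcal F$ is locally bounded in the Besov space $B^d_{1,\infty}$. On a ball of $\mathbb R^n$ with $n<d$, the unit ball of this space has $\tau$-entropy $O(\tau^{-n/d})$ in the supremum norm [5, Section 3.3]. The same therefore holds for $\mathcal F$.

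For $r\ge\delta$, Dudley's bound shows that the supremum of $|\xi|$ on $\mathcal F_r=\{f\in\mathcal F:\|f\|\le r\}$ has $L^2$ norm at most
$$Ck^{-1/2}r^{s/d}=C\delta^2(r/\delta)^{s/d}.$$
Since $s<d$, summation over $r=2^i\delta$ gives a random variable $V\ge0$ with $\mathbb EV^2\le C$ and
$$|\xi(f)|\le V\delta(\|f\|+\delta),\qquad f\in\mathcal F. \tag{A.3}$$
Now $J(\check\mu)\le J(\mu_0)=0$ yields $\|e\|\le C(1+V)\delta$, and (a) follows.

(b) Replace $\xi$ by $\xi+(p,\cdot)$. Adding the variational inequalities of the two minimizers shows that $e$ moves by at most $\|p\|$. Gaussian concentration gives (b).

(c) Define $\xi(p)=(X,\Gamma^{-1/2}p)_k$ on $\Pi$, and extend $\xi$ independently to the orthogonal complement. This process has the required law. Let $Y(f)=(X,f)_k-\xi(f)$. For $f\in\mathcal F-\mathcal F$, Lemma 2(b) gives
$$\bigl|\|f\|_k-\|f\|\bigr|\le\eta\|f\|+Ck^{-1/2}, \tag{A.4}$$
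$$(k\,\mathbb EY(f)^2)^{1/2}\le\min\{\eta\|f\|+Ck^{-1/2},\,2\|f\|_\infty\}.$$
Split the entropy integral of $\sqrt k\,Y$ on $\mathcal F_r$, $r\ge\delta$, at a large multiple of $k^{-1/2}$. It is at most
$$Ck^{-s/(2d)}+C\eta r^{s/d}\le C\eta r^{s/d}.$$
Here we used $k^{-s/(2d)}\le\eta\delta^{s/d}$, which follows from $(d^2-1)/(4d(3d-1))\ge1/14$, and which also gives $k^{-1/2}\le\eta\delta$. After enlarging $V$, (A.3) thus holds for $Y/\eta$ as well.

The estimator $\hat\mu_k$ minimizes $J_k(\mu)=\frac12\|f\|_k^2-(X,f)_k$, where $f=\mathbf S(\mu-\mu_0)$. We have shown that
$$|J_k(\mu)-J(\mu)|\le C\eta\bigl(\|f\|+(1+V)\delta\bigr)^2 .$$
Since $J_k(\hat\mu_k)\le0$, it follows that $\|\mathbf S(\hat\mu_k-\mu_0)\|\le C(1+V)\delta$. By convexity of $\mathcal M$ and $J_k(\hat\mu_k)\le J_k(\check\mu)$,
$$\tfrac12\|\mathbf S(\hat\mu_k-\check\mu)\|^2\le J(\hat\mu_k)-J(\check\mu)\le C\eta(1+V)^2\delta^2 .$$
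Finally, $\eta\delta^2=o(\rho_k^{2d+2})$ because $1/(4d+6)>2(d-1)/(9d^2-1)$. Apply Lemma 1. □

The next two proofs use the optimality conditions for $\check\mu$. Put
$$U=\mathbf Se=\mathbf S^2(\check\mu-\mu_0),\qquad g=U-Z-\min(U-Z).$$
We have $\int(U-Z)\,d(\mu-\check\mu)\ge0$ for all $\mu\in\mathcal M$. Take $\mu$ supported on two antipodal minimum points of $U-Z$. Giving it the mass of $\check\mu$ shows that
$$g\ge0,\qquad g=0\ \text{ on }\operatorname{supp}\check\mu. \tag{A.5}$$
If $\mu_0\in\mathcal P_e$, giving it mass one shows that
$$\int g\,d\mu_0\le\int(U-Z)\,d(\mu_0-\check\mu)\le\int Z\,d(\check\mu-\mu_0). \tag{A.6}$$

**Proof of Theorem 2.** By Lemma 3(c) it suffices to treat $\check\mu$. Work on $\mathbb R/\pi\mathbb Z$ and put $\varepsilon=k^{-1/7}$, so that $\delta=\varepsilon^{14/5}$. Here $\mathbf S^{-2}=\kappa(1+\partial^2)^2$. For $f\in H^2$ this gives
$$\int f\,d(\check\mu-\mu_0)=\kappa(U'',f'')+O(\|e\|\,\|f\|). \tag{A.7}$$

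The process $Z$ is $C^1$, with $\mathbb E|Z'(x)-Z'(x')|^2\le C|x-x'|/k$. Divide the circle into cells of length between $\varepsilon$ and $2\varepsilon$, and let $\Omega$ be the sum of the oscillations of $Z'$ on the cells. Dudley's bound gives $\mathbb E\Omega\le C(k\varepsilon)^{-1/2}=C\varepsilon^3$.

On the nonempty set $T=\{g=0\}$ we also have $g'=0$. Call a component $(a,a')$ of its complement a long gap if its length $l$ exceeds $\varepsilon^{1/5}$, and a short gap otherwise. Let $0\le f_0\le1$ satisfy the derivative bounds in (A.1). Define $f=f_0$ on $T$, and extend it as follows.

* On a long gap, let $f=f_0+(1-f_0)\chi$. Here $\chi$ is a cutoff at scale $\varepsilon$, compactly supported in the gap and equal to $1$ at distance at least $\varepsilon$ from its ends.
* On a short gap, let $P$ be the cubic Hermite interpolant of $f_0$ at the ends, and let
$$f=P+C_1\varepsilon^{-2}\max(l,\varepsilon)^{-2}(x-a)^2(a'-x)^2 .$$

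For large $C_1$ we have $f\ge f_0$. For $l\le\varepsilon$ this follows from the interpolation error formula, and for the other short gaps from $|(f_0-P)''|\le C\varepsilon^{-2}$. Moreover, $f\in C^{1,1}$ and $\|f\|_\infty\le C\varepsilon^{-8/5}$. There are $O(\varepsilon^{-1/5})$ long gaps, so the $L^2$ norm of $f''$ on their union is also at most $C\varepsilon^{-8/5}$.

Let $\psi$ equal $f_0''$ on $T$, $f''$ on short gaps, and $0$ on long gaps. On each cell its supremum and variation are $O(\varepsilon^{-2})$. Indeed, a gap with $l\le\varepsilon$ adds $O(\varepsilon^{-4}l^2)$ to the variation of $f_0''$. Only boundedly many other gaps meet the cell, and on each of them $\psi$ is a polynomial of degree at most two, bounded by $C\varepsilon^{-2}$. Integration by parts in Stieltjes integrals gives
$$\Bigl|\int\psi\,dZ'\Bigr|\le C\varepsilon^{-2}\Omega,\qquad \int\psi\,dg'=-\int g'\,d\psi=\sum_{\text{short gaps}}\int g f^{(4)}\,dx\ge0 .$$
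Since $U'=g'+Z'$, (A.5) and (A.7) imply
$$\int f_0\,d(\check\mu-\mu_0)\ge\int f\,d(\check\mu-\mu_0)\ge-\Xi,\qquad \Xi=C\varepsilon^{-2}\Omega+C\varepsilon^{-8/5}\|e\|.$$
The variable $\Xi$ does not depend on $f_0$, and $\mathbb E\Xi\le C\varepsilon$. Apply this also to $1-f_0$, noting that the masses of $\check\mu$ and $\mu_0$ differ by at most $C\|e\|$. We obtain $d_P(\check\mu,\mu_0)\le\varepsilon+\Xi+C\|e\|$. □

**Proof of Theorem 3.** Let $\mu_0$ be given by (2.4), and put $\bar\mu=\mathbb E\check\mu$. In this proof $c$ and $C$ do not depend on $A$ and $b$, although the threshold for $k$ may. Set
$$L=\varepsilon/h,\qquad w=A/L,\qquad t=(k\varepsilon^{3d+1})^{1/2}=\begin{cases}b^5\log k&\text{if }d=3,\\ b^{d+2}L^{(d-3)/2}&\text{if }d\ge4.\end{cases}$$
Then $t\to\infty$, $w\to0$, $\varepsilon^2L^n\to0$, and $\log L\ge c\log k$.

*Step 1: reduction to the bias.* We shall show, for a small $\beta=\beta(d)>0$ and suitable $A,b$, that
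$$d_P(\bar\mu,\mu_0)>3\beta\varepsilon. \tag{A.8}$$
To see that this suffices, put $r=\beta\varepsilon$ and take a closed set $F$ violating one of the Prohorov inequalities at level $3r$. As in (A.1), choose $f$ with $1_{F^r}\le f\le1_{F^{2r}}$. If $d_P(\check\mu,\mu_0)<r$, then
$$\mu_0(F)-r\le\int f\,d\check\mu\le\mu_0(F^{3r})+r,$$
and hence $|\int f\,d(\check\mu-\bar\mu)|>2r$. By (2.1) and Lemma 3(b), this has probability at most $C/(kr^{2d+2})\to0$. Lemma 3(c) then gives the theorem.

From now on suppose that (A.8) fails for some large $k$.

*Step 2: choice of a latitude.* The joint law of $\check\mu$ and $g$ is invariant under rotations fixing the last axis. Let $U_1\in H^{d-1}$ represent the functional $RU$ in the scalar product $\sum_{i<d}\int\langle\nabla^i\cdot,\nabla^i\cdot\rangle\,d\sigma$, and put
$$\mathcal E=\sum_{i\le d}|\nabla^iU|^2+\sum_{i<d}|\nabla^iU_1|^2 .$$
By (2.1), (A.6) and Lemma 3(a), both $\int\mathbb E\mathcal E\,d\sigma$ and $\int\mathbb Eg\,d\mu_0$ are at most $C\delta^2$.

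Let $I_*=\{y:1/5\le|y|\le3/10\}$. In the interior of each of its two components fix $2d$ disjoint nondegenerate closed intervals, called test intervals. Let $\mathcal B_j(I)$ be the set of points whose absolute latitude lies in $\varepsilon(j+I)$. There is an integer $j$ with $0.6\le j\varepsilon\le0.9$ such that

1. $\mathbb Eg\le C\delta^2$ on all layers of $\mu_0$ in $\mathcal B_j([-d,d])$;
2. the integral of $\mathbb E\mathcal E$ over $\mathcal B_j([-d,d])$ is at most $C\varepsilon\delta^2$;
3. $\bar\mu(\mathcal B_j(I_*))\le C\varepsilon^2$;
4. $\bar\mu(\mathcal B_j(I))\ge c\varepsilon^2$ for every test interval $I$.

Indeed, the $4\beta\varepsilon$-neighbourhoods of the sets $\mathcal B_j(I_*)$ miss the layers, so $\sum_j\bar\mu(\mathcal B_j(I_*))\le2\varepsilon$. By Markov's inequality, with $C$ large, each of 1–3 excludes at most a tenth of the indices. Suppose 4 fails for a given $I$ and $M$ indices. Apply the Prohorov inequality to the union of the corresponding bands, with $I$ replaced by its middle third. For small $c$ this gives $2c\varepsilon^2M\le c\varepsilon^2M+4\beta\varepsilon$. So 4 also excludes at most a tenth of the indices if $\beta$ is small.

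*Step 3: local coordinates.* Let $B=(-d,d)^n$, with points $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $\exp$ be the exponential map of $S^{d-2}$ at some point, and put
$$\Psi(x,y)=\Bigl(\cos(j\varepsilon+y)\exp\frac{x}{\cos j\varepsilon},\ \sin(j\varepsilon+y)\Bigr),\qquad\Phi(z)=\Psi(\varepsilon z).$$
In the chart $\Psi$ the metric is Euclidean at $0$ and has uniformly bounded derivatives.

Define $g_*=k^{1/2}\varepsilon^{-s}g\circ\Phi$, and $Z_*$ likewise. Let $\nu,\nu_0$ be the pull-backs of $\check\mu,\mu_0$ to $B$, multiplied by $k^{1/2}\varepsilon^s|S^{d-1}|/\kappa$. Off the layers, $\nu_0$ has density at most $Ct$. The layers with $|y|<1/2$ lie at the heights
$$\Sigma=\{0,-2w,\dots,-2(q-1)w\}.$$
The continuous function $G=\mathbb Eg_*\ge0$ depends only on $y$. By property 1 and $k^{1/2}\delta^2=h^s$,
$$G\le CL^{-s}\quad\text{on the layers in }B. \tag{A.9}$$

Write $|F|_d=\|\nabla^dF\|_{L^2(B)}$. We claim that for $\phi\in C_c^\infty(B)$,
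$$\int g_*(-\Delta)^d\phi\,dz=\int\phi\,d(\nu-\nu_0)+\zeta(\phi)+\mathcal R(\phi), \tag{A.10}$$
where $\zeta(\phi)=-\int Z_*(-\Delta)^d\phi\,dz$ and
$$|\mathcal R(\phi)|\le\varrho\,|\phi|_d,\qquad\mathbb E\varrho^2\le C\varepsilon^2L^n=o(1).$$

Let $\phi^*$ be the even extension of $\phi\circ\Phi^{-1}$ by zero, and let $\tilde\phi=\phi(\cdot/\varepsilon)$. By (2.1),
$$\int\phi^*\,d(\check\mu-\mu_0)=\kappa(U,(-\Delta_S)^d\phi^*)+(RU,\phi^*).$$
In the chart $\Psi$, the operator $(-\Delta_S)^d$ times the volume density differs from $(-\Delta)^d$ by an operator with uniformly smooth coefficients, whose leading coefficients are $O(\varepsilon)$ on $\varepsilon B$. In this difference move up to $d$ derivatives off $\tilde\phi$. In the leading terms, move one more whenever a coefficient has been differentiated. The resulting error, and also $(RU,\phi^*)$, is bounded by
$$C\Bigl(\int_{\Phi(B)}\mathcal E\,d\sigma\Bigr)^{1/2}\bigl(\varepsilon\|\tilde\phi\|_{H^d}+\|\tilde\phi\|_{H^{d-1}}\bigr)\le C\Bigl(\int_{\Phi(B)}\mathcal E\,d\sigma\Bigr)^{1/2}\varepsilon^{1-s}|\phi|_d .$$
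By property 2 and invariance, the integral of $\mathcal E$ has mean at most $C\varepsilon^n\delta^2$. Multiplying by $k^{1/2}\varepsilon^s$ and using $k\delta^2=h^{-n}$ proves the claim.

Next, let $D$ be a finite signed measure with compact support in $B$, and let $f_D$ be the sine transform of its image under $\Phi$. Suppose $|D(F)|\le M|F|_d$ for all smooth $F$. Then $D$ annihilates constants, so
$$D(g_*)=k^{1/2}\varepsilon^{-s}\bigl((e,f_D)-\xi(f_D)\bigr).$$
Also $|(f_D,p)|=|D(\mathbf Sp\circ\Phi)|\le CM\varepsilon^s\|p\|$. Lemma 3(b) yields
$$|D(F)|\le M|F|_d\ \text{ for all }F\quad\Longrightarrow\quad D(g_*)\text{ is }CM\text{-concentrated}. \tag{A.11}$$
For $D=(-\Delta)^d\phi\,dz$, testing with $p=\mathbf S^{-1}\phi^*$ gives $\|f_D\|\ge c\varepsilon^s|\phi|_d$. So the centred Gaussian process $\zeta$ satisfies
$$\mathbb E\zeta(\phi)^2\ge c|\phi|_d^2. \tag{A.12}$$

Finally, take expectations in (A.10) for $\phi=\phi_1(x)\varphi(y)$, where $\phi_1\ge0$ is fixed and has integral $1$. In the sense of distributions on $(-1/2,1/2)$,
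$$(-1)^dG^{(2d)}=\bar\nu-\bar\nu_0+\bar{\mathcal R}. \tag{A.13}$$
Here $\bar\nu,\bar\nu_0$ are positive measures, $\bar\nu_0\le Ct\,dy$ off $\Sigma$, and $|\bar{\mathcal R}(\varphi)|\le\|\varphi\|_{H^d}$. By property 3, $\bar\nu(I_*)\le Ct$.

*Step 4: $G\le Ct$ on $I_*$.* A polynomial of degree less than $d$ is determined by its values on $[-1,1]^{n-1}\times\{0,\dots,d-1\}$, which is a subset of the layers. Hence there are signed measures $m_z$ on this set such that $D_z=\delta_z-m_z$ annihilates these polynomials. Their densities can be chosen polynomial in $z$ and uniformly bounded for $z\in[-2,2]^n$. Since $H^d(B)$ embeds in $C^1$, the Bramble–Hilbert lemma gives
$$|D_z(F)|\le C|F|_d,\qquad|(D_z-D_{z'})(F)|\le C|z-z'|\,|F|_d .$$
Apply (A.11) and Dudley's bound to $D_z(g_*-G)$. Bound $m_z(g_*-G)$ by (A.9) and $g_*\ge0$. This gives
$$\mathbb E\sup_{[-2,2]^n}|g_*-G|\le C. \tag{A.14}$$

For a test interval $I$, choose a smooth $\phi_I\ge0$ supported in $(-2,2)^n$ and equal to $1$ on $[-1,1]^{n-1}\times I$. Choose the supports so that their projections on the $y$-axis are disjoint subsets of $I_*$. The variable $\int\phi_I\,d\nu$ has mean at least $ct$ by property 4, and variance at most $C$ by Lemma 3(b). With probability tending to one it is positive, and then $g_*$ has a zero in $\operatorname{supp}\phi_I$ by (A.5).

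By (A.14), therefore, $G\le C$ at $2d$ uniformly separated points of each component of $I_*$. By (A.13), on each component $G$ is within $Ct$ of a polynomial of degree less than $2d$. Interpolation now gives $G\le Ct$ on $I_*$.

*Step 5: flatness at the layers.* We claim that for all $a_0<\dots<a_{d-1}$ in $[-1/10,1/10]$, the divided difference of $G$ satisfies
$$[a_0,\dots,a_{d-1}]G\le Ct. \tag{A.15}$$
Consider the spline
$$\varphi_0(y)=\frac{(-1)^{d-1}}{(2d-1)!}\,[a_0,\dots,a_{d-1}](y-\cdot)_+^{2d-1}.$$
By the Hermite–Genocchi formula it is an average of the functions $(y-a)_+^d/(d!\,(d-1)!)$ over $a\in[a_0,a_{d-1}]$. Its derivatives of orders at most $d$ are therefore nonnegative and bounded on $(-1/2,1/2)$, uniformly in the nodes.

Let $P$, of degree less than $2q$, interpolate $\varphi_0$ and $\varphi_0'$ on $\Sigma$. Since $2q\le d$, the coefficients of $P$ are bounded, and for some intermediate point $y'$,
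$$\varphi_0(y)-P(y)=\frac{\varphi_0^{(2q)}(y')}{(2q)!}\prod_{a\in\Sigma}(y-a)^2\ge0 .$$
Multiply $\varphi_0-P$ by a nonnegative smooth cutoff that equals $1$ on $[-1/5,1/5]$ and is supported in $(-3/10,3/10)$. The product $\varphi$ is nonnegative, vanishes on $\Sigma$, and is bounded in $H^d$. After mollification, (A.13) gives
$$(-1)^d\langle\varphi^{(2d)},G\rangle\ge-Ct .$$
The measure $(-1)^d\varphi^{(2d)}$ is the functional $-[a_0,\dots,a_{d-1}]$ plus a bounded density on $I_*$. Step 4 now proves (A.15).

*Step 6: conclusion for $d\ge4$.* Use the nodes $-(d-2)w,\dots,-w,0,y$ with $y\in[w,2w]$. The weights of the divided difference have size comparable to $w^{1-d}$ and alternate in sign. The negative weights are exactly those at $\Sigma$. Since $G\ge0$, (A.9) and (A.15) give
$$\max_{[w,2w]}G\le C(tw^{d-1}+L^{-s})=Cw^s\bigl(b^{d+2}A^{(d-3)/2}+A^{-s}\bigr).$$

Fix a nonzero test function $\phi_2\ge0$ supported in $\{1<y<2\}$, and put $\phi=w^s\phi_2(\cdot/w)$. Then $|\phi|_d$ is a positive constant and $\int|\Delta^d\phi|\le Cw^{-s}$. Since $\nu\ge0$, (A.10) implies
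$$\zeta(\phi)_+\le\int g_*|\Delta^d\phi|\,dz+\int\phi\,d\nu_0+C\varrho .$$
Here $\int\phi\,d\nu_0\le Ctw^{s+n}=o(1)$. Taking expectations and using (A.12), we obtain
$$c\le C\bigl(b^{d+2}A^{(d-3)/2}+A^{-s}\bigr)+o(1).$$
This is false if $A$ is chosen large and then $b$ small.

*Step 7: conclusion for $d=3$.* Now $\Sigma=\{0\}$. The nodes $-y,0,y$ in (A.15) give
$$G(y)\le C(ty^2+L^{-2}),\qquad|y|\le1/10. \tag{A.16}$$
We construct a family of test functions on which $\zeta$ is too large to be compatible with this bound.

Let $\lambda=1/100$, $m=\lfloor(\log L)/6\rfloor$ and $\tau=\lambda^m/4$. Then $3^m\tau^{-2}\le CL^2$. To a word $\omega\in\{-1,0,1\}^i$, $1\le i\le m$, assign the point $a_\omega=\sum_{l\le i}\omega_l\lambda^l$ on the $x$-axis. Points of words of length $m$ are called leaves.

Let $\mathcal Q$ consist of the uniform probability measures on the leaves of those subtrees which keep two of the three children of every retained vertex. For $Q\in\mathcal Q$, write $Q[\omega]$ for the mass of the leaves descending from $\omega$. A disc of radius $\lambda^i/10$, $i\le m$, has $Q$-mass at most $2^{-i}$.

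Fix a smooth function $\ell$ on $\mathbb R^2$ equal to $\log|z|$ for $|z|\ge1$, and put $\ell_\tau(z)=\log\tau+\ell(z/\tau)$. The bound on the masses of discs gives
$$\int\ell_\tau(z-a)\,Q(da)\ge-C_0$$
for all $z$ and $Q$, with an absolute constant $C_0$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ for $|z|\le1/20$ and supported in $|z|<1/10$. Define
$$\phi_Q(z)=\chi(z)\,y^2\Bigl(C_0+\int\ell_\tau(z-a)\,Q(da)\Bigr).$$
Then $0\le\phi_Q\le C$, and $\phi_Q$ vanishes on $y=0$. The contribution of a single leaf $a$ has third derivatives $O(1/\max(|z-a|,\tau))$, so $|\phi_Q|_3\le C\sqrt m$.

In polar coordinates,
$$\Delta(y^2\log r)=2\log r+2-2\cos2\theta,\qquad\Delta^2(y^2\log r)=8r^{-2}\cos2\theta,$$
and the last function is harmonic. Thus $\Lambda=(-\Delta)^3(y^2\ell_\tau)$ is supported in $|z|\le\tau$, and it has the form $\tau^{-4}\Lambda_1(z/\tau)$ with $\Lambda_1$ fixed. Green's formula gives
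$$\int P\Lambda\,dz=4\pi(P_{xx}-3P_{yy})\qquad\text{if }\deg P\le2. \tag{A.17}$$
Furthermore,
$$(-\Delta)^3\phi_Q=\int\Lambda(\cdot-a)\,Q(da)+\vartheta_Q, \tag{A.18}$$
where $|\vartheta_Q|\le C$ and $\vartheta_Q$ is supported in $1/20\le|z|\le1/10$.

We first show that
$$\mathbb E\max_{Q\in\mathcal Q}\zeta(\phi_Q)\ge cm. \tag{A.19}$$
For $\omega$ of length $i$, let $\chi_\omega$ be a rescaled fixed cutoff, equal to $1$ for $|z-a_\omega|\le\lambda^i/4$ and to $0$ for $|z-a_\omega|\ge\lambda^i/3$. The tensors $\nabla^3(y^2\chi_\omega)$ are supported in disjoint annuli and all have the same $L^2$ norm. By (A.17) and (A.18),
$$\int\langle\nabla^3\phi_Q,\nabla^3(y^2\chi_\omega)\rangle\,dz=-24\pi\,Q[\omega].$$
Bessel's inequality and (A.12) yield
$$\mathbb E\bigl(\zeta(\phi_Q)-\zeta(\phi_{Q'})\bigr)^2\ge c\sum_\omega(Q[\omega]-Q'[\omega])^2 .$$
By Sudakov–Fernique, the left side of (A.19) is at least $c\,\mathbb E\max_Q\sum_\omega Q[\omega]\gamma_\omega$, where the $\gamma_\omega$ are independent standard normal variables. Starting at the root, always keep the two children with the largest $\gamma_\omega$. Each of the $m$ levels then contributes the same positive expectation. This proves (A.19).

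For the opposite bound, define for each leaf $a$
$$\begin{aligned}D_a(F)=\int F\,\Lambda(\cdot-a)\,dz&+\frac{12\pi}{\tau^2}\bigl(F(a,\tau)-2F(a,0)+F(a,-\tau)\bigr)\\&-\frac{4\pi}{\tau^2}\bigl(F(a+\tau,0)-2F(a,0)+F(a-\tau,0)\bigr).\end{aligned}$$
By (A.17), $D_a$ annihilates quadratic polynomials. The Bramble–Hilbert lemma and scaling give $|D_a(F)|\le C|F|_3$, so $D_a(g_*)$ is $C$-concentrated by (A.11). The measure $D_a$ has variation $O(\tau^{-2})$ and is supported in $|y|\le\tau$, so $|\mathbb ED_a(g_*)|\le Ct$ by (A.16). As there are $3^m$ leaves,
$$\mathbb E\max_aD_a(g_*)\le C(t+\sqrt m).$$
Since $g_*\ge0$,
$$\int g_*\Lambda(\cdot-a)\,dz\le D_a(g_*)+C\tau^{-2}\sum_{i=-1}^1g_*(a+i\tau,0).$$
By (A.9), the last term summed over all leaves has mean at most $C3^m\tau^{-2}L^{-2}\le C$.

Finally, (A.10), (A.18) and $\int\phi_Q\,d\nu\ge0$ give, simultaneously for all $Q$,
$$\zeta(\phi_Q)\le\max_a\int g_*\Lambda(\cdot-a)\,dz+C\int_{|z|\le1/10}g_*\,dz+Ct+C\varrho\sqrt m .$$
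Taking expectations and using (A.16) and (A.19), we obtain $cm\le C(t+\sqrt m)$. Since $m\ge c\log k$ and $t=b^5\log k$, this is false for small $b$ and large $k$. Thus (A.8) holds for every $d\ge3$. □

**Proof of Corollary 2.** Move the mass of $\hat\mu_k$ symmetrically to nearest grid points. This changes its sine transform by at most $C/k$ uniformly, and hence changes $J_k$ by at most $C(1+\|X\|_k)/k$. By convexity of $\mathcal M$,
$$\tfrac12\|\mathbf S(\hat\mu_k^{\rm grid}-\hat\mu_k)\|_k^2\le J_k(\hat\mu_k^{\rm grid})-J_k(\hat\mu_k)\le C(1+\|X\|_k)/k .$$
By (A.4) and Lemma 1, $\mathbb E\,d_P(\hat\mu_k^{\rm grid},\hat\mu_k)\le Ck^{-1/(2d+2)}=o(\rho_k)$. □

## References

[1] *L. Birgé, P. Massart*: Rates of convergence for minimum contrast estimators. Probab. Theory Relat. Fields *97* (1993), 113–150.

[2] *V. I. Bogachev*: Gaussian Measures. American Mathematical Society, Providence, 1998.

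[3] *E. Bolthausen, J.-D. Deuschel, G. Giacomin*: Entropic repulsion and the maximum of the two-dimensional harmonic crystal. Ann. Probab. *29* (2001), 1670–1692.

[4] *L. Dümbgen, K. Rufibach, J. A. Wellner*: Marshall's lemma for convex density estimation. IMS Lecture Notes Monogr. Ser. *55* (2007), 101–107.

[5] *D. E. Edmunds, H. Triebel*: Function Spaces, Entropy Numbers, Differential Operators. Cambridge University Press, Cambridge, 1996.

[6] *R. J. Gardner, M. Kiderlen, P. Milanfar*: Convergence of algorithms for reconstructing convex bodies and directional measures. Ann. Stat. *34* (2006), 1331–1374.

[7] *L. M. Hoffmann*: Estimating an even spherical measure from its sine transform. Appl. Math. *54* (2009), 67–78.

[8] *D. Hug, R. Schneider*: Stability results involving surface area measures of convex bodies. Rend. Circ. Mat. Palermo (2) Suppl. *70*, part II (2002), 21–51.

[9] *G. Kur, E. Putterman, A. Rakhlin*: On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508 (2023).

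[10] *G. Kur, A. Rakhlin, A. Guntuboyina*: On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046 (2020).

[11] *M. Ledoux, M. Talagrand*: Probability in Banach Spaces. Springer, Berlin, 1991.

[12] *J. A. Tropp*: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. *12* (2012), 389–434.

[13] *A. B. Tsybakov*: Introduction to Nonparametric Estimation. Springer, New York, 2009.
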